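# When Anything Goes for the Empirical Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

An empirical Bayesian estimates a prior over $m$ latent types by maximum likelihood, using a sample pooled from $G\ge2$ subpopulations. We study how her estimate varies with the pool's composition when there are finitely many outcomes and the estimate is unique. For suitably chosen types and data, the prevalences of $k<m$ types can approximate every continuous function of the composition if and only if $m\ge k+G$. Every pooled estimate is an average of estimates from pools of at most $m-1$ subpopulations, and this number is sharp. Along a segment of samples with $n$ outcomes, the largest number of times a prevalence can cross a given level is exactly $n$ for three types, of order $n^{m-2}$ for fixed $m$, and of order $m^{\lfloor n/2\rfloor-1}$ for fixed $n\ge4$.

## 1 Introduction

Analysts often work with pooled data. A firm merges purchase records from several markets, and a regulator combines reports from several districts. Each then estimates how common various unobserved types are. What can be said about the estimate as the weights of the sources change?

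Samuelson and Steiner (2025) give a local answer. They show that maximum likelihood estimation of a mixture amounts to splitting the sample into subsamples, one for each type. While the sample stays in the convex hull of these subsamples, the subsamples remain optimal and the estimated prior moves linearly. They also observe that linearity fails globally. The estimate can thus violate the law of iterated expectations, and someone who chooses how to partition the data may influence it. They do not quantify this failure.

This paper determines how far it goes. We fix $m$ latent types, each with a known distribution over finitely many outcomes, and let the sample be a mixture of $G\ge2$ subpopulations. All distributions have full support, and we assume that the estimated prior is unique. The log-likelihood is concave, so neither local maxima nor a selection among estimates plays any role. We obtain three main results.

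1. *Anything goes:* The prevalences of $k<m$ types can be made to follow any continuous function of the composition, to any precision, if and only if $m\ge k+G$. The types, outcomes and subpopulations are chosen to suit the function. Below the threshold, a single-crossing restriction always applies.

2. *Averaging:* Every pooled estimate lies in the convex hull of the estimates from pools of at most $m-1$ subpopulations. The number $m-1$ cannot be lowered.

3. *Reversals:* Let the sample move along a line segment. With $n$ outcomes and $3\le m\le n$ types, the largest number of times that a prevalence can cross a given level lies between
$$\left\lfloor \frac{n+m-3}{m-2}\right\rfloor^{m-2}\quad\text{and}\quad\binom{n+m-3}{m-2}.$$
For fixed $n\ge4$ and many types, it is of order $m^{\lfloor n/2\rfloor-1}$. In both lower bounds, each crossing is a swing between nearly zero and nearly one.

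The first result limits any extension of local linearity. It holds even when the subpopulations are arbitrarily close to one another and the analyst fits each of them almost perfectly. It also implies that three types suffice for every aggregation paradox: the estimated prevalence of a type can be prescribed separately, up to any small error, on every union of districts.

The constructions with many outcomes rest on one operation. We add a type that imitates a mixture of the existing types, except on a few rare outcomes. The common outcomes determine the old prior, and the rare ones determine how much of it the new type absorbs. That amount can be made to approximate any polynomial in the old prior, truncated to the feasible range. Repeating the operation composes the polynomials, so the numbers of outcomes add while the numbers of reversals multiply.

## 2 Pooled Samples

### 2.1 Empirical Prior

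An *environment* consists of a set $X$ of $n\ge2$ outcomes, $m\ge2$ *primitive models* $p_1,\dots,p_m\in\Delta(X)$, and $G\ge2$ *subpopulations* $q^1,\dots,q^G\in\Delta(X)$. All these distributions have full support. Latent type $z$ generates outcomes from $p_z$. We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $e_z$ for a unit vector, and $\|\cdot\|$ for the maximum norm.

A prior $\pi\in\Delta_m$ generates the distribution $p_\pi=\sum_z\pi_zp_z$. A *composition* $\lambda\in\Delta_G$ generates the sample $q^\lambda=\sum_g\lambda_gq^g$. The analyst solves

$$\max_{\pi\in\Delta_m}\ L_\lambda(\pi),\qquad L_\lambda(\pi)=\sum_xq^\lambda(x)\ln p_\pi(x).\tag{1}$$

This is the model-fitting problem of Samuelson and Steiner, with finitely many primitive models and no constraint on likelihood evaluation.

**Definition 1.** *An environment is* identified *if* (1) *has a unique solution $\pi(\lambda)$ for every $\lambda$. We call $\pi(\lambda)$ the* empirical prior *and $\pi_z(\lambda)$ the* prevalence *of type $z$.*

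Linearly independent primitive models make $L_\lambda$ strictly concave and hence ensure identification. In any identified environment, $\pi(\cdot)$ is continuous by the Maximum Theorem. The *misfit* of an environment is

$$\kappa=\max_\lambda\min_\pi\mathrm{KL}(q^\lambda\,\|\,p_\pi),$$

where KL is the Kullback–Leibler divergence.

Let $D(\pi)$ be the $m\times G$ matrix with entries $D_{zg}(\pi)=\sum_xq^g(x)p_z(x)/p_\pi(x)$. The gradient of $L_\lambda$ is $D(\pi)\lambda$, and

$$\pi\cdot D(\pi)\xi=\sum_g\xi_g\quad\text{for all }\xi\in\mathbb R^G.\tag{2}$$

By concavity and (2), $\pi$ solves (1) if and only if

$$D(\pi)\lambda\le\mathbf 1,\tag{3}$$

in which case equality holds in each row $z$ with $\pi_z>0$. This is the familiar gradient condition for mixtures (Lindsay, 1983).

**Example 1.1** (Two Markets)**.** A firm's customers buy a premium good, a basic good, or nothing. The firm considers three types,

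$$p_1=(.85,.05,.10),\qquad p_2=(.05,.85,.10),\qquad p_3=(.55,.34,.11).$$

It pools data from markets $q^A=(.05,.89,.06)$ and $q^B=(.85,.01,.14)$. By (3), it attributes market $A$ entirely to type 2 and market $B$ entirely to type 1. When $B$ has weight $1/2$, the sample equals $(p_1+p_2)/2$. When $B$ has weight $5/8$, the sample equals $p_3$. Premium purchases rise steadily with the weight of $B$, yet the prevalence of type 1 moves from $0$ to $1/2$, back to $0$, and then to $1$. ▲

### 2.2 Restrictions on the Empirical Prior

#### 2.2.1 Anything Goes

Suppose we track the prevalences $\pi_{[k]}=(\pi_1,\dots,\pi_k)$ of $k<m$ types. They lie in $B_k=\{y\in\mathbb R^k_+:\sum_iy_i\le1\}$.

**Proposition 1** (Threshold)**.** *Let $G\ge2$ and $1\le k<m$.*

*(i) Suppose $m\ge k+G$. For every continuous $f:\Delta_G\to B_k$ and every $\varepsilon>0$, there is an environment with $m$ linearly independent primitive models and $G$ subpopulations such that*
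$$\|\pi_{[k]}(\lambda)-f(\lambda)\|<\varepsilon\quad\text{for all }\lambda\in\Delta_G.$$
*Moreover, its subpopulations are within $\varepsilon$ of one another and its misfit is below $\varepsilon$.*

*(ii) Suppose $m<k+G$. There is a continuous $f:\Delta_G\to B_k$ such that every identified environment with $m$ types and $G$ subpopulations satisfies*
$$\max_\lambda\|\pi_{[k]}(\lambda)-f(\lambda)\|\ge\frac1{2k}.$$

The number of outcomes in part (i) depends on $f$ and $\varepsilon$. Part (ii) holds for any number of outcomes.

The proof is in Appendix B.2. The construction in part (i) uses $G-1$ types of negligible prevalence to record the composition. Each of the $k$ tracked types responds to this record, and one further type holds the remaining mass. With fewer types, the following restriction applies.

**Lemma 1** (Single Crossing)**.** *Consider an identified environment with $k<m<k+G$. For each $\lambda^*\in\Delta_G$, there are nonzero vectors $\nu\in\mathbb R^G$ and $v\in\mathbb R^k$, with $\sum_g\nu_g=0$, such that*
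$$t\;v\cdot\big(\pi_{[k]}(\lambda^*+t\nu)-\pi_{[k]}(\lambda^*)\big)\ge0\quad\text{whenever }\lambda^*+t\nu\in\Delta_G.$$

Thus, through every composition there passes a line on which some linear index of the tracked prevalences is weakly higher on one side and weakly lower on the other.

The smallest case of part (i), with $k=1$, $G=2$ and $m=3$, already has strong consequences for partitioned data.

**Corollary 1.** *Fix a number $a_T\in[0,1]$ for each nonempty $T\subseteq\{1,\dots,N\}$, and let $\varepsilon>0$. There are three linearly independent primitive models and $N$ samples with the following property. For every $T$, the prevalence of type 1 estimated from the equally weighted pool of the samples in $T$ is within $\varepsilon$ of $a_T$.*

To see this, choose $t_1,\dots,t_N\in[0,1]$ whose averages over distinct subsets are distinct, as holds generically. Let $f$ be a continuous function into $[0,1]$ that equals $a_T$ at the average over $T$. Apply Proposition 1(i), and let sample $i$ have composition $(1-t_i,t_i)$.

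**Example 1.2** (Choosing the Reporting Regions)**.** A manager divides $N$ equally large districts into regions. An analyst estimates the share of premium customers in each region and reports the size-weighted average. Corollary 1 allows the estimate to be nearly one on every union of an even number of districts, and nearly zero on every union of an odd number. For even $N$, the manager can then obtain either extreme report from the same data. ▲

#### 2.2.2 Averaging

The law of iterated expectations would make a pooled estimate an average of the estimates from single subpopulations. A weaker property always holds.

**Proposition 2** (Averaging)**.** *In every identified environment, each $\pi(\lambda)$ lies in the convex hull of*
$$\{\pi(\lambda'):\ |\operatorname{supp}(\lambda')|\le m-1\}.$$
*For each $m\ge3$, this statement fails if $m-1$ is replaced by $m-2$.*

A party who can weight the sources freely, and who wishes to maximize a linear function of the estimated prior, therefore needs at most $m-1$ sources. With two types, the pooled estimate lies between the separate estimates. Hence Corollary 1 requires three types.

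#### 2.2.3 Misfit and Separation

The construction for Proposition 1 uses types that are hard to tell apart. This feature can be removed, at the expense of fit. Define the *separation* of the primitive models as

$$\omega=\min\Big\{\big\|\textstyle\sum_z\xi_zp_z\big\|_1:\ \sum_z\xi_z=0,\ \|\xi\|_1=1\Big\}\in[0,1].$$

**Proposition 3.** *(i) Proposition 1(i) remains true if the requirement $\kappa<\varepsilon$ is replaced by $\omega>1-\varepsilon$.*

*(ii) In every environment with $\omega>0$,*
$$\Big\|\pi(\lambda)-\sum_g\lambda_g\pi(e_g)\Big\|_1\le\frac{\sqrt{8\kappa}}{\omega}\quad\text{for all }\lambda.$$

Above the threshold, neither a good fit nor well-separated types restricts the comparative statics. Together, they make the empirical prior nearly linear.

The same behavior also arises in standard families. Problem (1) depends on an outcome only through its frequency and its likelihood ratios across types. Fix any $m$ normal distributions on $\mathbb R^{m-1}$ with a common nonsingular covariance matrix and affinely independent means. Their log-likelihood ratios are an invertible affine function of the observation. Every map $\pi(\cdot)$ constructed in this paper is therefore generated by these fixed types, with data supported on at most $n$ points.

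## 3 Reversals

With a fixed number of outcomes, the empirical prior cannot follow an arbitrary function. We now count how often it can change course.

### 3.1 Counting Reversals

Let $G=2$, and write $q^\lambda=(1-\lambda)q^A+\lambda q^B$ for $\lambda\in[0,1]$.

**Definition 2.** *Type $z$* crosses level $c$ at least $R$ times *if there are $\lambda_0<\dots<\lambda_R$ at which $\pi_z(\lambda_i)-c$ is nonzero and alternates in sign. For $\varepsilon<1/2$, it makes $R$* $\varepsilon$-swings *if there are $\lambda_0<\dots<\lambda_R$ at which its prevalence alternates between values below $\varepsilon$ and values above $1-\varepsilon$.*

Let $R(n,m)$ be the largest number of crossings over all levels, all types, and all identified environments with $n$ outcomes and $m$ types. A globally linear prior would cross each level at most once.

**Proposition 4** (Reversals)**.**

*(i) If $3\le m\le n$, then*
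$$\left\lfloor\frac{n+m-3}{m-2}\right\rfloor^{m-2}\le R(n,m)\le\binom{n+m-3}{m-2}.$$
*The upper bound holds for all $n,m\ge2$. The lower bound holds with linearly independent primitive models.*

*(ii) Let $n\ge4$ and $J=\lfloor n/2\rfloor-1$. There is a constant $C_n$ such that, for all $m\ge2J+1$,*
$$\left(\left\lfloor\frac{m-1}{J}\right\rfloor-1\right)^{J}\le R(n,m)\le C_n\,m^{J}.$$

*For every $\varepsilon\in(0,1/2)$, both lower bounds hold with $\varepsilon$-swings in place of crossings.*

For three types the bounds coincide, so $R(n,3)=n$. Example 1.1 attains this value for $n=3$. For each fixed $m$, the number of reversals is of order $n^{m-2}$. When $m=n\ge3$, it lies between $2^{n-2}$ and $4^{n}$.

The two parts use different mechanisms. In part (ii), at most $n$ types are employed at a time, as in the simplicity result of Samuelson and Steiner, but the employed set changes many times. In part (i), for fixed $m$, the number of possible employed sets is bounded. The reversals then come from the nonlinear response of the prior within a given set.

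### 3.2 Inattention and Endogenous Data

Samuelson and Steiner note that (1) corresponds to the rational inattention problem of Matějka and McKay (2015) with states $x$, actions $z$, payoffs $\ln p_z(x)$ and prior belief $q^\lambda$. The empirical prior is then the vector of unconditional choice probabilities. Our constructions carry over directly. For instance, with three actions and enough states, the probability of one action can approximate any continuous $[0,1]$-valued function along a segment of prior beliefs.

They also propose studying analysts whose actions affect their data. In that setting, reversals generate equilibria.

**Example 1.3** (Berk–Nash Equilibria)**.** Let $3\le m\le n$, and take an environment from the lower bound in Proposition 4(i) in which type $z$ swings. A firm serves market $A$ or market $B$ and observes an outcome from the market it serves. It wrongly believes that outcomes follow the same mixture $p_\pi$ in both markets. Market $A$ pays zero and market $B$ pays $u(x)$. By linear independence, we can choose $u$ so that $\mathrm E_{p_\pi}u=\pi_z-1/2$ for all $\pi$.

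If the firm serves $B$ with probability $\lambda\in(0,1)$, its unique best-fitting prior is $\pi(\lambda)$. This strategy is a Berk–Nash equilibrium (Esponda and Pouzo, 2016) exactly when $\pi_z(\lambda)=1/2$. The equilibrium set thus has at least $\lfloor (n+m-3)/(m-2)\rfloor^{m-2}$ connected components, although the firm has only two actions and a strictly concave log-likelihood. ▲

## 4 Literature

The closest work is Section 2.3.4 of Samuelson and Steiner (2025). It proves local linearity, illustrates its global failure, and raises the possibility of manipulation. Local linearity parallels the local invariance of posteriors under rational inattention. Caplin, Dean and Leahy (2019) describe how consideration sets depend on the prior belief, and Matysková and Montes (2023) study a sender who splits that belief. To our knowledge, the threshold in Proposition 1, the averaging property, and the growth rates in Proposition 4 are new.

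Aggregation paradoxes in statistics are familiar from Simpson (1951). Chamberlain and Leamer (1976) show that a matrix-weighted average of two estimates need not lie between them coordinate by coordinate. Proposition 1 prescribes the estimate at all compositions at once, and identifies exactly when this is possible. Its form follows the results of Sonnenschein (1973) and Debreu (1974) on excess demand, and we share Sonnenschein's use of polynomials. Corollary 1 is in the spirit of Saari (1989), who prescribes election outcomes on all subsets of candidates.

Our upper bounds use standard tools. The bilinear form of the likelihood equations for linear models, and the associated degree counts, appear in Huh and Sturmfels (2014, Proposition 1.19 and Theorem 1.20). Our bound for a fixed set of employed types is such a count. De Loera, Sturmfels and Vinzant (2012) give related counts for central curves of linear programs. These degrees count complex solutions. Proposition 4(i) shows that, for fixed $m$, a constant fraction of the degree can be realized by true likelihood maximizers along one segment of positive samples.

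Exponentially complex solution paths are known for support vector machines (Gärtner, Jaggi and Maria, 2012), the Lasso (Mairal and Yu, 2012), and central paths (Allamigeon et al., 2018). The lower bound in Proposition 4(ii) adapts the idea behind the deformed products of Amenta and Ziegler (1999). Multiplying oscillations by composing maps is also a known device; see Telgarsky (2016). The additional ingredient here is Lemma 2, which implements a polynomial of degree $d$ in one prevalence using only one type and $d$ outcomes.

## 5 Summary

We have studied the empirical prior outside the region where it is known to be linear. When the untracked types are at least as numerous as the subpopulations, the tracked prevalences can approximate any continuous function of the composition. Otherwise, they satisfy a single-crossing restriction. The number of reversals along a segment is determined up to a constant factor when either the number of types or the number of outcomes is fixed, and exactly for three types.

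We have not determined $R(n,m)$ exactly for $m\ge4$. The bounds in Proposition 4(i) differ by a factor of at most $(2e)^{m-2}$. Our examples are worst cases that rely on rare outcomes, and we make no claim about how often such behavior occurs in samples of moderate size.

## A Adding a Latent Type

Fix a mixture $\alpha\in\Delta_m$ that the new type will imitate. Fix also a polynomial

$$h(\pi)=h_0+\sum_{i=1}^{I}\sum_{r=1}^{d}h_{ir}\,s_i(\pi)^r,\tag{4}$$

where the $s_i$ are linear functions, $d\ge1$, and $h_{id}\ne0$ for some $i$. Every polynomial has such a representation, because the $r$th powers of linear functions span the homogeneous polynomials of degree $r$. For a constant, take $I=d=1$ and $s_1=0$. A polynomial of degree $d\ge1$ in a single prevalence needs only $I=1$.

The largest mass that the new type can take from $\pi$ is $\bar y(\pi)=\min_{z:\alpha_z>0}\pi_z/\alpha_z$. Define the continuous maps

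$$y(\pi)=\operatorname{median}\{0,\,h(\pi),\,\bar y(\pi)\},\qquad \Psi(\pi)=\big(\pi-y(\pi)\alpha,\ y(\pi)\big)\in\Delta_{m+1}.$$

**Lemma 2** (Refinement)**.** *Consider an environment with $n$ outcomes, $m$ linearly independent primitive models, empirical prior $\pi(\cdot)$ and misfit $\kappa$. For every $\varepsilon>0$, there is an environment with $n+Id$ outcomes, $m+1$ linearly independent primitive models and the same number of subpopulations, whose empirical prior satisfies*
$$\|\pi'(\lambda)-\Psi(\pi(\lambda))\|<\varepsilon\quad\text{for all }\lambda.$$
*Its misfit is below $\kappa+\varepsilon$, and the distances between its subpopulations are no larger than before.*

*Proof.* For $\sigma\in\Delta_{m+1}$, let $\bar\sigma=(\sigma_1,\dots,\sigma_m)+\sigma_{m+1}\alpha$ and $y=\sigma_{m+1}$. The map $\sigma\mapsto(\bar\sigma,y)$ is an affine bijection onto $\{(\pi,y):\pi\in\Delta_m,\ 0\le y\le\bar y(\pi)\}$. We use $(\bar\sigma,y)$ as coordinates.

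*Step 1: Likelihoods of the new outcomes.* For $\delta>0$ and each $i$, let $b_{i1},\dots,b_{id}$ solve

$$\sum_{j=1}^d b_{ij}\,j^r=\delta^{d-r}h_{ir},\qquad r=1,\dots,d.\tag{5}$$

The matrix $(j^r)$ is invertible, being a Vandermonde matrix with rescaled columns. As $\delta\to0$, the vector $b$ converges, and its limit is nonzero because some $h_{id}\neq0$. Thus $\eta=\delta^d/\sum_{i,j}b_{ij}^2$ is positive and $O(\delta^d)$. Define the affine functions

$$u_{ij}(\sigma)=\delta j\,s_i(\bar\sigma)-\eta\, b_{ij}(y-h_0),\qquad \ell_{ij}(\sigma)=1-u_{ij}(\sigma).$$

For small $\delta$, each $\ell_{ij}$ is positive on $\Delta_{m+1}$. The function

$$\Phi(\sigma)=\sum_{i,j}\big(\ln\ell_{ij}(\sigma)-\ell_{ij}(\sigma)\big)$$

then satisfies, for fixed $\bar\sigma$,

$$\frac{\partial\Phi}{\partial y}=\eta\sum_{i,j}b_{ij}\frac{u_{ij}}{1-u_{ij}}.$$

We have $u_{ij}=O(\delta)$ and $u_{ij}=\delta js_i+O(\delta^d)$. Hence $u_{ij}^r=(\delta js_i)^r+O(\delta^{d+1})$ for $2\le r\le d$. Expanding the geometric series gives

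$$\frac{u_{ij}}{1-u_{ij}}=\sum_{r=1}^d(\delta js_i)^r-\eta\, b_{ij}(y-h_0)+O(\delta^{d+1}).$$

By (4), (5) and the definition of $\eta$,

$$\frac{\partial\Phi}{\partial y}=\eta\,\delta^d\big(h(\bar\sigma)-y+O(\delta)\big),$$

uniformly in $\sigma$. So, for some constant $C$, the derivative is positive when $y<h(\bar\sigma)-C\delta$ and negative when $y>h(\bar\sigma)+C\delta$. Every maximizer of $\Phi(\pi,\cdot)$ on $[0,\bar y(\pi)]$ is therefore within $C\delta$ of $y(\pi)$. Fix $\delta$ small enough that $C\delta<\varepsilon/2$.

*Step 2: The new environment.* Add one outcome for each pair $(i,j)$. Write $\ell=(\ell_{ij})_{i,j}$, $\Lambda=\sum_{i,j}\ell_{ij}$ and $p_{m+1}=p_\alpha$. For $\rho>0$, define

$$p'_z=\frac{\big(p_z,\ \rho\,\ell(e_z)\big)}{1+\rho\Lambda(e_z)}\quad(z=1,\dots,m+1),\qquad q'^{\,g}=\frac{(q^g,\ \rho\mathbf 1)}{1+\rho Id}.$$

These are distributions with full support, and the distances between subpopulations have not increased.

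To verify linear independence, suppose $\sum_z\xi_z(p_z,\rho\ell(e_z))=0$. The old outcomes force $\xi=t(-\alpha,1)$ for some $t$. Outcome $(i,j)$ then gives

$$0=t\big(\ell_{ij}(e_{m+1})-\ell_{ij}(\alpha_1,\dots,\alpha_m,0)\big)=t\,\eta\, b_{ij}.$$

Since $b\ne0$, we get $t=0$.

*Step 3: The new empirical prior.* Parametrize priors by

$$\pi'_z=\sigma_z\,\frac{1+\rho\Lambda(e_z)}{1+\rho\Lambda(\sigma)}.$$

This is a bijection of $\Delta_{m+1}$ that moves each point by $O(\rho)$. The prior $\pi'$ generates the distribution $(p_{\bar\sigma},\rho\ell(\sigma))/(1+\rho\Lambda(\sigma))$. Up to a positive factor and an additive constant, its log-likelihood is

$$L_\lambda(\bar\sigma)+\rho\sum_{i,j}\ln\ell_{ij}(\sigma)-(1+\rho Id)\ln\big(1+\rho\Lambda(\sigma)\big)=L_\lambda(\bar\sigma)+\rho\,\Phi(\sigma)+O(\rho^2),\tag{6}$$

uniformly in $\lambda$ and $\sigma$.

Suppose the claimed approximation fails along a sequence $\rho\to0$, at compositions $\lambda^\rho$ with maximizers $\sigma^\rho$ of (6). Pass to a subsequence with $(\lambda^\rho,\sigma^\rho)\to(\lambda,\sigma)$. By (6), $\bar\sigma$ maximizes $L_\lambda$, so $\bar\sigma=\pi(\lambda)$. Comparing $\sigma^\rho$ with the points that have the same $\bar\sigma^\rho$ gives

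$$\Phi(\sigma^\rho)\ge\Phi\big(\bar\sigma^\rho,\ t\,\bar y(\bar\sigma^\rho)\big)-O(\rho)\quad\text{for all }t\in[0,1].$$

In the limit, $\sigma_{m+1}$ maximizes $\Phi(\pi(\lambda),\cdot)$. Step 1 yields $\|\sigma-\Psi(\pi(\lambda))\|\le\varepsilon/2$. Since $\Psi\circ\pi$ is continuous, this contradicts the assumed failure.

Finally, the divergence between the new sample and the distribution generated by $\pi'$ equals $\mathrm{KL}(q^\lambda\|p_{\bar\sigma})+O(\rho)$, uniformly. Hence the new misfit tends to $\kappa$. ■

## B Proofs

### B.1 Proof of Lemma 1

Let $\pi^*=\pi(\lambda^*)$ and $D=D(\pi^*)$. Consider the equations

$$\sum_g\nu_g=0,\qquad (D\nu)_z=(D\nu)_m\quad\text{for }z=k+1,\dots,m-1.$$

There are $m-k<G$ of them, so they have a solution $\nu\ne0$. Set $v_z=(D\nu)_z-(D\nu)_m$ for $z\le k$.

Let $\lambda=\lambda^*+t\nu\in\Delta_G$ and $\xi=\pi(\lambda)-\pi^*$. If $\xi\ne0$, concavity and uniqueness give

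$$\xi\cdot D\lambda\ge L_\lambda(\pi(\lambda))-L_\lambda(\pi^*)>0.$$

Optimality of $\pi^*$ gives $\xi\cdot D\lambda^*\le0$. Subtracting, and using $\sum_z\xi_z=0$, we obtain

$$0<t\,\xi\cdot D\nu=t\,v\cdot\xi_{[k]}.$$

This proves the lemma if $v\ne0$. If $v=0$, it shows that the prior is constant on the line, and any nonzero $v$ serves. ■

### B.2 Proof of Proposition 1

*Part (i).* By appending zero coordinates to $f$, we may assume $m=k+G$. Move $f$ slightly toward an interior point of $B_k$ and apply the Weierstrass theorem. It then suffices to treat polynomial $f$ with $f_i\ge0$ and $\sum_if_i\le1-\gamma$ on $\Delta_G$, for some $0<\gamma<\min\{\varepsilon,1\}$.

Start with $G$ linearly independent full-support primitive models on $G$ outcomes, and let $q^g=(1-\gamma)p_1+\gamma p_g$. The subpopulations are within $\gamma$ of one another, the misfit is zero, and the empirical prior is $(1-\gamma)e_1+\gamma\lambda$. For $j=0,\dots,k$, define

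$$\pi^j(\lambda)=\Big(\big(1-\gamma-\textstyle\sum_{i\le j}f_i(\lambda)\big)e_1+\gamma\lambda,\ f_1(\lambda),\dots,f_j(\lambda)\Big)\in\Delta_{G+j}.$$

We claim that each $\pi^j$ is a uniform limit of empirical priors of environments with $G+j$ linearly independent primitive models, subpopulations within $\gamma$ of one another, and misfit tending to zero. This holds for $j=0$.

Suppose it holds for some $j<k$. Coordinates $2,\dots,G$ of $\pi^j(\lambda)$ are $\gamma\lambda_2,\dots,\gamma\lambda_G$, so $\lambda=a(\pi^j(\lambda))$ for an affine map $a$. Take $h=f_{j+1}\circ a$ and $\alpha=e_1$. Since $0\le f_{j+1}(\lambda)\le\pi^j_1(\lambda)$, we have $\Psi\circ\pi^j=\pi^{j+1}$. Lemma 2 and the uniform continuity of $\Psi$ give the claim for $j+1$. At $j=k$, relabel the last $k$ types as $1,\dots,k$.

*Part (ii).* Let $\lambda^*$ be the barycenter of $\Delta_G$. Choose $0<t_1<\dots<t_k$ so small that $\lambda^*+t_k\nu\in\Delta_G$ whenever $\sum_g\nu_g=0$ and $\|\nu\|_2\le1$. Let $\phi:\mathbb R_+\to B_k$ be continuous, with $\phi(0)=0$ and $\phi(t_i)=e_i$. Set $f(\lambda)=\phi(\|\lambda-\lambda^*\|_2)$.

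Given an identified environment, let $\varepsilon=\max_\lambda\|\pi_{[k]}(\lambda)-f(\lambda)\|$. Take $\nu$ and $v$ from Lemma 1, scaled so that $\|\nu\|_2=\|v\|_1=1$. Choose $i$ with $|v_i|\ge1/k$, and let $t=-\operatorname{sign}(v_i)\,t_i$. Then $f(\lambda^*+t\nu)-f(\lambda^*)=e_i$, so

$$0\le\operatorname{sign}(t)\;v\cdot\big(\pi_{[k]}(\lambda^*+t\nu)-\pi_{[k]}(\lambda^*)\big)\le-|v_i|+2\varepsilon.$$

Hence $\varepsilon\ge1/(2k)$. ■

### B.3 Proof of Proposition 2

The set $\Pi=\pi(\Delta_G)$ is compact. Its convex hull is therefore generated by extreme points, all of which lie in $\Pi$. Let $\pi^*$ be such a point. Among the compositions that yield $\pi^*$, choose $\lambda$ with the smallest support $T$. It suffices to show that $|T|\le m-1$.

Let $D_T(\pi)$ consist of the columns of $D(\pi)$ indexed by $T$. No nonzero $\xi\in\mathbb R^T$ satisfies both

$$D_T(\pi^*)\xi\le0\quad\text{and}\quad\sum_g\xi_g=0.\tag{7}$$

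Otherwise, we could move $\lambda$ in direction $\xi$ until a coordinate vanished, while preserving (3).

By (2), any vector in the kernel of $D_T(\pi^*)$ satisfies (7). The kernel is thus trivial, and $|T|\le m$. Suppose $|T|=m$, so that $D_T(\pi^*)$ is invertible.

If $\pi^*_z=0$ for some $z$, then $\xi=-D_T(\pi^*)^{-1}e_z$ satisfies (7), again by (2). Hence $\pi^*$ has full support, and the restriction of $\lambda$ to $T$ is $D_T(\pi^*)^{-1}\mathbf 1$. For every prior $\pi$ near $\pi^*$, the vector $D_T(\pi)^{-1}\mathbf 1$ is then positive. It sums to one by (2), and yields the empirical prior $\pi$ by (3). So $\Pi$ contains a neighborhood of $\pi^*$ in $\Delta_m$, which contradicts extremality.

For sharpness, apply Proposition 1(i) with $k=1$, $G=m-1$, $f(\lambda)=G\min_g\lambda_g$ and $\varepsilon=1/2$. The prevalence of type 1 exceeds $1/2$ at the barycenter, but is below $1/2$ in every pool of at most $m-2$ subpopulations. ■

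### B.4 Proof of Proposition 3

*Part (i).* Take an environment from Proposition 1(i). Add outcomes $x_1,\dots,x_m$, let $\upsilon$ be uniform on them, and let $\mathbf 1_{x_z}$ be the point mass at $x_z$. For $\theta\in(0,1/2)$, set

$$p'_z=\theta p_z+\theta\upsilon+(1-2\theta)\mathbf 1_{x_z},\qquad q'^{\,g}=(1-\rho)q^g+\rho\upsilon.$$

The old outcomes ensure linear independence. The new ones give $\omega\ge1-2\theta$, which exceeds $1-\varepsilon$ for small $\theta$. For fixed $\theta$, the new log-likelihood is $(1-\rho)L_\lambda+O(\rho)$ up to a constant. By compactness and uniqueness, the new empirical prior converges uniformly to the old one as $\rho\to0$.

*Part (ii).* Pinsker's inequality gives $\|q^\lambda-p_{\pi(\lambda)}\|_1\le\sqrt{2\kappa}$ for every $\lambda$. Let $\hat\pi=\sum_g\lambda_g\pi(e_g)$. Averaging the inequalities for the compositions $e_g$ gives $\|q^\lambda-p_{\hat\pi}\|_1\le\sqrt{2\kappa}$. Hence

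$$\omega\|\pi(\lambda)-\hat\pi\|_1\le\|p_{\pi(\lambda)}-p_{\hat\pi}\|_1\le\sqrt{8\kappa}.\qquad ■$$

### B.5 Proof of Proposition 4: Upper Bounds

We use two published results.

- *The two-block Bézout bound* (Morgan and Sommese, 1987). A system of $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, each of degree at most one in each block, has at most $\binom{a+b}{a}$ isolated solutions.
- *The Upper Bound Theorem* (McMullen, 1970), in its asymptotic form. For fixed $d$, a polytope of dimension at most $d$ with at most $m$ vertices has $O(m^{\lfloor d/2\rfloor})$ faces.

Suppose type 1 crosses level $c$ at least $R\ge1$ times. Then $c\in(0,1)$ and $q^A\ne q^B$. Let $\mathcal S$ be the family of sets $S=\operatorname{supp}(\pi(\lambda))$, $\lambda\in[0,1]$, with $1\in S$ and $|S|\ge2$. For each $S\in\mathcal S$, the models $(p_z)_{z\in S}$ are linearly independent. Otherwise, a small move along a linear dependence, whose coefficients must sum to zero, would give a second maximizer.

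*Step 1: Choosing a regular level.* For $S\in\mathcal S$, consider the equations

$$\sum_xq^\lambda(x)\frac{p_z(x)}{p_\pi(x)}=1,\qquad z\in S,\tag{8}$$

in $\pi\in\mathbb R^S_{++}$. They describe the critical points of $L_\lambda(\pi)-\sum_z\pi_z$, whose Hessian is negative definite. So there is at most one solution $\pi^S(\lambda)$. By the implicit function theorem, it exists on an open subset of $(0,1)$ and is analytic there.

Every level sufficiently close to $c$ is also crossed $R$ times. By Sard's theorem, we may assume that $c$ is a regular value of $\pi_1^S$ for every $S\in\mathcal S$. By continuity, there are at least $R$ points $\lambda\in(0,1)$ with $\pi_1(\lambda)=c$. At each of them, $\pi(\lambda)=\pi^S(\lambda)$ for some $S\in\mathcal S$.

*Step 2: Counting for a fixed set $S$.* Define the complex affine spaces

$$V=\Big\{\pi\in\mathbb C^S:\ \sum_z\pi_z=1,\ \pi_1=c\Big\},\qquad W=\{w\in\mathbb C^X:\ w\cdot p_z=1\text{ for all }z\in S\}.$$

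Their dimensions are $|S|-2$ and $n-|S|$. On $V\times W$, impose

$$\big(w(x)\,p_\pi(x)\big)_{x\in X}\in\operatorname{span}_{\mathbb C}\{q^A,q^B\}.\tag{9}$$

This is a system of $n-2$ equations, each of degree at most one in $\pi$ and in $w$. Every $\lambda$ with $\pi_1^S(\lambda)=c$ gives a solution, namely $\pi=\pi^S(\lambda)$ and $w=q^\lambda/p_\pi$. Distinct values of $\lambda$ give distinct solutions.

Each of these solutions is isolated. On $V\times W$, the vector in (9) has coordinates summing to one. At a nearby solution, it thus equals $q^{\lambda'}$ for a complex $\lambda'$ near $\lambda$. There $p_\pi$ has no zero coordinate, so $w=q^{\lambda'}/p_\pi$ and $\pi$ satisfies (8) at $\lambda'$. The holomorphic implicit function theorem gives $\pi=\pi^S(\lambda')$, where $\pi^S$ is extended to a complex neighborhood of $\lambda$. Since $\pi_1^S(\lambda')=c$ and $\pi_1^S$ has a nonzero derivative at $\lambda$, we get $\lambda'=\lambda$.

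The Bézout bound now yields

$$R\le\sum_{S\in\mathcal S}\binom{n-2}{|S|-2}.\tag{10}$$

*Step 3: Counting the sets.* At most $\binom{m-1}{m-s}$ sets in $\mathcal S$ have size $s$. By Vandermonde's identity,

$$R\le\sum_{s=2}^m\binom{m-1}{m-s}\binom{n-2}{s-2}=\binom{n+m-3}{m-2}.$$

For part (ii), let $S=\operatorname{supp}(\pi(\lambda))\in\mathcal S$. Let $F$ be the face of the polytope $\operatorname{co}\{p_1,\dots,p_m\}$ that contains $p_{\pi(\lambda)}$ in its relative interior. Then $p_{\pi(\lambda)}$ is a strictly positive combination of all primitive models in $F$. Uniqueness implies $S=\{z:p_z\in F\}$. Hence $F$ is a simplex with vertices $(p_z)_{z\in S}$, and $p_1$ is a vertex of the polytope.

Thus $|\mathcal S|$ is at most the number of faces containing $p_1$. These correspond to the faces of the vertex figure at $p_1$, which has dimension at most $n-2$ and fewer than $m$ vertices. The Upper Bound Theorem gives $|\mathcal S|=O(m^J)$. Each term in (10) is at most $2^{n-2}$, which completes the proof. ■

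### B.6 Proof of Proposition 4: Lower Bound in Part (i)

Call $(n,m,R)$ *attainable* if, for every $\varepsilon\in(0,1/2)$, some environment with $n$ outcomes and $m$ linearly independent primitive models has a type that makes $R$ $\varepsilon$-swings. Swings involve finitely many strict inequalities. When we apply Lemma 2, it therefore suffices to find them in $\Psi\circ\pi$. Let $\gamma\in(0,1/4)$ be arbitrarily small.

*Step 1: $(d+2,\,3,\,d+2)$ is attainable for every $d\ge1$.* Start with two distinct full-support models on two outcomes, and let $q^A=p_2$ and $q^B=p_1$. Then $\pi(\lambda)=(\lambda,1-\lambda)$.

Take $\alpha=(1-\gamma,\gamma)$, and choose $t_0<\dots<t_d$ in $\big((1-\gamma)^2,1-\gamma\big)$. Let $h$ be the polynomial in $\pi_1$ of degree at most $d$ with $h(t_i)=(-1)^{d-i}$. It has $d$ roots, so its degree is exactly $d$.

At $\lambda=t_i$, we have $\bar y=t_i/(1-\gamma)\in(1-\gamma,1)$. The prevalences under $\Psi\circ\pi$ are as follows.

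| | type 1 | new type |
|---|---|---|
| $\lambda=0$ | $0$ | $0$ |
| $\lambda=t_i$, $d-i$ even | $0$ | above $1-\gamma$ |
| $\lambda=t_i$, $d-i$ odd | above $1-2\gamma$ | $0$ |
| $\lambda=1$ | $1$ | $0$ |

Along $0,t_0,\dots,t_d,1$, the new type alternates if $d$ is even, and type 1 alternates if $d$ is odd. In either case we obtain $d+2$ swings with tolerance $2\gamma$.

*Step 2: If $(n,m,R)$ is attainable, so is $(n+d,\,m+1,\,(d+1)R)$ for every $d\ge1$.* Take an environment in which type $z$ makes $R$ $\gamma$-swings, and let $\alpha=e_z$. Choose $t_0<\dots<t_d$ in $(1-2\gamma,1-\gamma)$. Let $h$ be the polynomial in $\pi_z$ of degree $d$ with $h(t_i)=(-1)^i$.

Under $\Psi$, the new type has prevalence $\operatorname{median}\{0,h(\pi_z),\pi_z\}$. As $\pi_z$ runs through the $d+2$ values $\gamma,t_0,\dots,t_d$, this prevalence is alternately below $2\gamma$ and above $1-2\gamma$.

By the intermediate value theorem, $\pi_z$ passes through these values in increasing order during each upward swing, and in decreasing order during each downward swing. One pass ends at the value at which the next begins. Joining the passes, and dropping the repeated value at each junction, gives $(d+1)R$ swings with tolerance $2\gamma$.

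*Step 3: Choosing the degrees.* Let $d_1,\dots,d_{m-2}\ge1$ sum to $n-2$. By Steps 1 and 2, we can attain

$$R=(d_1+2)\prod_{i=2}^{m-2}(d_i+1)$$

with $n$ outcomes and $m$ types. The $m-2$ factors can be any integers with sum $n+m-3$, provided that the first is at least three and the others are at least two. Since $n\ge m$, this sum is at least $2(m-2)+1$. We may therefore make the factors as equal as possible, with a largest one first. Each is then at least $\lfloor(n+m-3)/(m-2)\rfloor$. ■

### B.7 Proof of Proposition 4: Lower Bound in Part (ii)

Let $K=\lfloor(m-1)/J\rfloor-1\ge1$ and $\gamma\in(0,1/4)$. We build an oscillating linear program and then convert it into an environment.

*Step 1: The linear program.* Take nonnegative variables $y_*$ and $y_{li}$, for $l=1,\dots,J$ and $i=0,\dots,K$. There are at most $m$ of them. With $t_0=\lambda$ and $t_l=1-\sum_{i\text{ odd}}y_{li}$, impose

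$$\sum_iy_{li}=1,\qquad\sum_i\frac iK\,y_{li}=t_{l-1}\quad(l=1,\dots,J),\qquad y_*=t_J.\tag{11}$$

Minimize $\sum_ii^2y_{li}$ lexicographically, first for $l=1$, then for $l=2$, and so on. Any feasible choice of the earlier layers can be completed, since each $t_l$ lies in $[0,1]$.

Among distributions on $\{0,\dots,K\}$ with a given mean in $[a,a+1]$, where $a$ is an integer, the second moment is uniquely minimized by the one supported on $\{a,a+1\}$. This follows because $(i-a)(i-a-1)\ge0$ for integers $i$, with equality only at those two points.

The lexicographic solution is thus unique and satisfies $t_l=\tau(t_{l-1})$. Here $\tau$ is the linear interpolation of the values $\tau(i/K)=1$ for even $i$ and $\tau(i/K)=0$ for odd $i$. It maps each interval $[i/K,(i+1)/K]$ affinely onto $[0,1]$. Hence $y_*$, the $J$th iterate of $\tau$ at $\lambda$, alternates between zero and one on the grid $\lambda=j/K^J$, $j=0,\dots,K^J$.

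The feasible polytopes at the grid points have finitely many vertices in total. For small $\zeta>0$, the single cost $\sum_l\zeta^l\sum_ii^2y_{li}$ therefore has the same unique minimizers at all grid points.

*Step 2: Normalization.* Replace the two equations for $l=1$ by the equivalent pair

$$\sum_i\Big(1+\frac iK\Big)y_{1i}=1+\lambda,\qquad\sum_i\Big(2-\frac iK\Big)y_{1i}=2-\lambda.$$

In the other equations, move all variables to the left, which leaves one on the right. Multiply the equation for $y_*$ by $1-\gamma$ and all others by $\gamma/(2J+1)$. System (11) becomes $My=\beta(\lambda)$. The matrix $M$ is nonnegative and has no zero column, and $\beta(\lambda)\in\Delta_{2J+1}$ is positive and affine in $\lambda$.

Regard each variable as a type $z$. Let $\mu_z$ be the sum of column $z$, let $\hat p_z$ be that column divided by $\mu_z$, and let $\sigma_z=\mu_zy_z$. The program becomes

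$$\min_\sigma\ \chi\cdot\sigma\quad\text{over priors }\sigma\text{ with }\hat p_\sigma=\beta(\lambda),$$

for a cost vector $\chi$. Adding a constant makes $\chi$ positive. To reach exactly $m$ types, add copies of an existing column at a higher cost; these are never used. At each grid point, the program has a unique solution $\sigma^\circ$. Since $\mu_*=1-\gamma$, its coordinate $\sigma^\circ_*$ alternates between $0$ and $1-\gamma$ along the grid.

*Step 3: From costs to likelihoods.* Add $n-2J-1\in\{1,2\}$ outcomes, and let $\upsilon$ be uniform on them. For $\theta>0$, set

$$p_z=\frac{(\hat p_z,\ \theta\chi_z\upsilon)}{1+\theta\chi_z},\qquad q^\lambda=(\beta(\lambda),0).$$

Parametrize priors by $\pi_z=\sigma_z(1+\theta\chi_z)/(1+\theta\,\chi\cdot\sigma)$. The log-likelihood is

$$\sum_x\beta_x(\lambda)\ln\hat p_\sigma(x)-\ln(1+\theta\,\chi\cdot\sigma).$$

At a grid point, $\sigma^\circ$ maximizes the first term. So any maximizer $\sigma$ of the whole expression satisfies $\chi\cdot\sigma\le\chi\cdot\sigma^\circ$ and $\mathrm{KL}(\beta(\lambda)\|\hat p_\sigma)=O(\theta)$. All maximizers thus converge to $\sigma^\circ$ as $\theta\to0$. Fix $\theta$ so small that, for every choice of maximizers along the grid, $\pi_*$ is alternately below $2\gamma$ and above $1-2\gamma$.

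*Step 4: Full support and identification.* The likelihood $\prod_xp_\pi(x)^{q(x)}$ is jointly continuous in the prior, the models and the sample near these data. Indeed, the exponents are positive on the original outcomes, and the bases are positive on the added ones. By the Maximum Theorem, the alternation survives small perturbations of the models and of $q^A$ and $q^B$.

Choose a perturbation under which all distributions have full support and every set of at most $n$ primitive models is linearly independent. Take it so small that $q^\lambda(x)<\min_zp_z(x)$ at an added outcome $x$, for all $\lambda$.

For each $\lambda$, the fitted distribution $p$ is unique, by strict concavity of the log-likelihood in $p$. It differs from $q^\lambda$, so the vector $w=q^\lambda/p$ differs from $\mathbf 1$. By (3), each type employed by any maximizer satisfies $(w-\mathbf 1)\cdot p_z=0$. At most $n-1$ primitive models lie in this hyperplane, and they are linearly independent. Hence the maximizer is unique. The environment is identified, and type $*$ makes $K^J$ swings with tolerance $2\gamma$. ■

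## References

Allamigeon, X., P. Benchimol, S. Gaubert, and M. Joswig (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry 2*(1), 140–178.

Amenta, N. and G. M. Ziegler (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics 223*, 57–90.

Caplin, A., M. Dean, and J. Leahy (2019). Rational inattention, optimal consideration sets, and stochastic choice. *Review of Economic Studies 86*(3), 1061–1094.

Chamberlain, G. and E. E. Leamer (1976). Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society, Series B 38*(1), 73–84.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics 1*(1), 15–21.

De Loera, J. A., B. Sturmfels, and C. Vinzant (2012). The central curve in linear programming. *Foundations of Computational Mathematics 12*(4), 509–540.

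Esponda, I. and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica 84*(3), 1093–1130.

Gärtner, B., M. Jaggi, and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry 3*(1), 168–195.

Huh, J. and B. Sturmfels (2014). Likelihood geometry. In *Combinatorial Algebraic Geometry*, Lecture Notes in Mathematics 2108, pp. 63–117. Springer. Numbering as in arXiv:1305.7462.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics 11*(1), 86–94.

Mairal, J. and B. Yu (2012). Complexity analysis of the Lasso regularization path. In *Proceedings of the 29th International Conference on Machine Learning*.

Matějka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review 105*(1), 272–298.

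Matysková, L. and A. Montes (2023). Bayesian persuasion with costly information acquisition. *Journal of Economic Theory 211*, 105678.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika 17*(2), 179–184.

Morgan, A. and A. Sommese (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation 24*(2), 101–113.

Saari, D. G. (1989). A dictionary for voting paradoxes. *Journal of Economic Theory 48*(2), 443–475.

Samuelson, L. and J. Steiner (2025). Robust latent data representations. Working Paper 460, Department of Economics, University of Zurich.

Simpson, E. H. (1951). The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B 13*(2), 238–241.

Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? *Journal of Economic Theory 6*(4), 345–354.

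Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pp. 1517–1539.
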